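# A SHORT PROOF OF THE TAIL INEQUALITIES FOR COVARIANCE AND SPECTRAL DENSITY ESTIMATES OF HIGH-DIMENSIONAL LOCALLY STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

Zhang and Wu (2021) obtained Nagaev-type inequalities for local autocovariance and spectral density estimates of high-dimensional time series with finitely many moments. We give a short, self-contained proof of these inequalities and of the bounds for quadratic forms behind them. A banded quadratic form is treated as an ordinary sum of blocks. The tail of such a sum is found by conditioning on the event that it is large, so that the contributions of the different lags simply add. The resulting bounds imply the original ones and are somewhat sharper.

*MSC2020 subject classifications.* Primary 62M10; secondary 62M15, 60E15.

*Key words and phrases.* Functional dependence measure, locally stationary processes, Nagaev inequality, quadratic forms, spectral density.

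## 1. Introduction

Second-order statistics of a nonstationary time series are estimated on moving windows. Their errors have to be controlled simultaneously over windows, matrix entries, and lags or frequencies. Consider observations

$$
X_t=G(t/T,\mathcal F_t)\in\mathbb R^p,\qquad \mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t),\qquad 1\le t\le T, \tag{1.1}
$$

driven by i.i.d. innovations $\varepsilon_t$. The main results of Zhang and Wu (2021) for this model assume only a moment of order $q>4$. They are Theorem 3.1 on autocovariances, Theorem 4.1 on spectral densities, and the underlying Theorems 6.1 and 6.4 on quadratic forms. We prove all four at full strength.

Tail bounds of this kind are usually obtained by finite-range approximation; see Xiao and Wu (2012) for scalar quadratic forms. A representative argument is that of Zhang and Wu (2017, Theorem 4.1 of the 2015 arXiv version) for batched means. It approximates the process on dyadic scales, bounds a remainder, and distributes the deviation among the scales with suitable weights. It then applies the inequality of Nagaev (1979) on each scale. The finite-range quadratic form that is left needs a further argument, which uses a tail inequality for dependent linear sums. More recently, Wang, Shen and Zhou (2026, Proposition 3.1) obtained a related bound for smoothed periodograms of stationary processes, including the critical dependence exponent.

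Our proof has one probabilistic step, a maximal inequality for sums. Let $A$ be the event that the maximal sum $S^*$ is at least $x$, so that $x\le\mathbb E(S^*\mid A)$. We bound the contribution of each lag to this conditional mean, add the bounds, and solve for $\mathbb P(A)$. Quadratic forms reduce to sums by Hölder's inequality, and frequencies and window ends become extra coordinates.

This removes the dyadic scales, the weights, the remainder and the separate finite-range argument. No chaining over time is needed, and weak and strong dependence are treated together. No concentration inequality is quoted. The outside tools are martingale convergence, the inequalities of Hölder, Jensen and Doob, and Bernstein's bound on the derivative of a trigonometric polynomial.

Several ingredients are known.

- The decomposition by lag, with odd and even groups, is that of Liu, Xiao and Wu (2013).
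- The closest precedent for Theorem 5.1 is Lemma 8.2 of Jirak and Wu (2026), a maximal inequality for scalar stationary sums in which the contributions of the lags are also added.
- Conditioning on a rare event is a form of the conditional value at risk method, which Rio (2017) used for the Fuk–Nagaev inequality; see also Mollenhauer and Fiedler (2025). Lemma A.2 adapts that method to a randomly selected coordinate.
- The coupling bound for a quadratic form is standard in moment estimates; see Zhang and Wu (2017) and Liu, Yang and Zhou (2025, Lemma E.1).

Our contribution is the reduction of all four theorems to one vector inequality with a short proof. We have not examined the supplementary proofs of Zhang and Wu (2021) or of Wang, Shen and Zhou (2026), nor the proof of the lemma of Jirak and Wu. The comparison of methods above is with the batched-mean argument.

Section 2 sets out the dependence measures. Sections 3 and 4 state the bounds for autocovariances and spectral densities, and Section 5 the inequalities from which they follow. All proofs are in the Appendix.

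We use the following notation. For a vector or array $z$, $|z|_\infty$ is the largest modulus of an entry. If $Z$ is random, then $\|Z\|_r=(\mathbb E|Z|_\infty^r)^{1/r}$ and $\mathbb E_0Z=Z-\mathbb EZ$. Replacing $\varepsilon_i$ by an independent copy turns $Z$ into $Z^{(i)}$. Intervals of indices consist of integers, and $\ell=1\vee\log p$. Constants $C$ are absolute unless subscripts show what they depend on, and they may change between occurrences.

## 2. Processes and dependence measures

Write $G=(g_1,\ldots,g_p)^\top$. The functional dependence measures of Wu (2005), in the form used by Zhang and Wu (2021), are

$$
\delta_{h,q,c}=\sup_{u\in[0,1]}\|g_c(u,\mathcal F_h)-g_c(u,\mathcal F_h)^{(0)}\|_q,\qquad
\omega_{h,q}=\sup_{u\in[0,1]}\|G(u,\mathcal F_h)-G(u,\mathcal F_h)^{(0)}\|_q .
$$

They vanish for $h<0$. For a nonnegative sequence $w$, let $[w]_\alpha=\sup_{k\ge0}(k+1)^\alpha\sum_{h\ge k}w_h$. The dependence adjusted norms are

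$$
\Psi_{q,\alpha}=[\omega_{\cdot,q}]_\alpha,\qquad
\Theta_{q,\alpha}=\Big(\sum_{c=1}^p[\delta_{\cdot,q,c}]_\alpha^{q/2}\Big)^{2/q},\qquad
\Phi_{q,\alpha}=\max_c\,[\delta_{\cdot,q,c}]_\alpha .
$$

Zhang and Wu write $\||X_\cdot|_\infty\|_{q,\alpha}$ for $\Psi_{q,\alpha}$. It is finite exactly when $\Theta_{q,\alpha}$ is. Also $\Phi_{4,0}\le\Phi_{4,\alpha}$.

*We assume throughout that $\mathbb EX_t=0$, $q>4$, $\alpha>0$ and $\Theta_{q,\alpha}<\infty$.*

From (1.1) we use only that $X_t$ is $\mathcal F_t$-measurable and that

$$
\|X_t-X_t^{(i)}\|_q\le\omega_{t-i,q},\qquad
\|X_{tc}-X_{tc}^{(i)}\|_{q'}\le\delta_{t-i,q',c}\quad(q'=4,q). \tag{2.1}
$$

We may therefore shift the time origin, and we set $X_t=0$ outside the sample.

The strength of dependence enters through

$$
\gamma=\frac12-\frac2q,\qquad \Lambda_n=\sum_{k=1}^nk^{\gamma-\alpha-1}.
$$

The summands decrease, so $\Lambda_{3n}\le3\Lambda_n$. Moreover,

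$$
\Lambda_n^{q/2}\le
\begin{cases}
C_{q,\alpha},&\alpha>\gamma,\\
C_{q,\alpha}\,n^{q/4-1-\alpha q/2},&\alpha<\gamma.
\end{cases} \tag{2.2}
$$

Our results also cover $\alpha=\gamma$, where $\Lambda_n\le\log(en)$.

## 3. Autocovariance matrix estimates

Let $1\le m\le M\le T$ be integers. A *window* is an interval $W\subset[1,T]$ with $M$ elements. Put

$$
\hat\Gamma_l(W)=\frac1M\sum_{s,t\in W,\ t-s=l}X_sX_t^\top,\qquad
\psi_T=\max_W\max_{0\le l<m}|\mathbb E_0\hat\Gamma_l(W)|_\infty .
$$

The estimate $\hat\Gamma_l(u)$ of Zhang and Wu (2021) has even $M$ and $W=(\lfloor Tu\rfloor-M/2,\lfloor Tu\rfloor+M/2]$.

**Theorem 3.1.** *For every $x>0$,*

$$
\mathbb P(\psi_T\ge x)\le
\frac{C_qT\,(m^{q/4}+m\Lambda_M^{q/2})\,(\ell^{3/4}\Psi_{q,\alpha}\wedge\Theta_{q,\alpha})^q}{(Mx)^{q/2}}
+\frac{CTmp^2}{M}\exp\Big(-\frac{Mx^2}{C\Phi_{4,0}^4}\Big).
$$

*Comparison with the original bound.* For $M\ge2$ and $\alpha\ne\gamma$, (2.2) gives $m^{q/4}+m\Lambda_M^{q/2}\le C_{q,\alpha}H_{M,m}$, where

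$$
H_{M,m}=m^{q/4}(\log M)^{q+1}+mM^{q/4-1-\alpha q/2}\,\mathbf 1\{\alpha<\gamma\}.
$$

Now replace $\ell^{3/4}$ by $\ell$, $m/M$ by $1$, and $\Phi_{4,0}$ by $\Phi_{4,\alpha}$. Each change enlarges the bound, and the result is their Theorem 3.1. In particular, the factor $(\log M)^{q+1}$ there is unnecessary. The case $M=T$ of our theorem gives their Proposition 3.3(i).

## 4. Spectral density matrix estimates

Let $K$ be a real kernel that vanishes outside $[-1,1]$. We normalize it by $|K|\le1$. For any other bounded kernel, $x$ is replaced by $x/\sup|K|$ on the right side below. With $\iota=\sqrt{-1}$, put

$$
\hat F(W,\theta)=\frac1{2\pi}\sum_{|l|\le m}K(l/m)\hat\Gamma_l(W)e^{-\iota l\theta},\qquad
\varphi_T=\max_W\max_\theta|\mathbb E_0\hat F(W,\theta)|_\infty .
$$

**Theorem 4.1.** *For every $x>0$,*

$$
\begin{aligned}
\mathbb P(\varphi_T\ge x)\le{}&
\frac{C_qT\log^q(em)\,(m^{q/2-1}+m^{q/4}\Lambda_M^{q/2})\,(\ell\Psi_{q,\alpha}\wedge\Theta_{q,\alpha})^q}{(Mx)^{q/2}}\\
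&+\frac{CTmp^2}{M}\exp\Big(-\frac{Mx^2}{Cm\Phi_{4,0}^4}\Big).
\end{aligned}
$$

*Comparison with the original bound.* For $M\ge2$ and $\alpha\ne\gamma$, (2.2) gives $m^{q/2-1}+m^{q/4}\Lambda_M^{q/2}\le C_{q,\alpha}R_{M,m}$, where

$$
R_{M,m}=m^{q/2-1}(\log M)^{q+1}+m^{q/4}M^{q/4-1-\alpha q/2}\,\mathbf 1\{\alpha<\gamma\}.
$$

Theorem 4.1 of Zhang and Wu (2021) follows on replacing $\log^q(em)$ by $C_qm$, $\ell$ by $\ell^{5/4}$, $m/M$ in the prefactor by $1$, and $\Phi_{4,0}$ by $\Phi_{4,\alpha}$. Thus the maximum over frequencies costs only a power of $\log(em)$ in the polynomial term, in place of a factor $m$. The case $M=T$ of our theorem gives their Proposition 4.3(i).

## 5. Maximal inequalities for sums and quadratic forms

Fix integers $b,n\ge1$, and let $J_k=((k-1)b,kb]$ for $k\in\mathbb Z$. From now on $r=q/2$, so that $\gamma=1/2-1/r$.

**Theorem 5.1.** *Let $Y_1,\ldots,Y_n$ be centered random vectors in $\mathbb R^d$ with finite $r$th moments, where $Y_k$ is $\mathcal F_{kb}$-measurable. Suppose that for all $k$, all $j\ge0$, all $i\in J_{k-j}$ and all coordinates $c$,*

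$$
\|Y_k-Y_k^{(i)}\|_r\le\beta_j,\qquad \|Y_{kc}-Y_{kc}^{(i)}\|_2\le\tau_{jc}.
$$

*Put $L=1\vee\log d$ and*

$$
\rho=n^{1/r}b^{1/2}\sum_{j\ge0}\big((j+1)\wedge n\big)^\gamma\beta_j,\qquad
\sigma=(nb)^{1/2}\max_c\sum_{j\ge0}\tau_{jc}.
$$

*Let $S^*$ be the maximum of $|\sum_{k\in I}Y_k|_\infty$ over intervals $I\subset[1,n]$. Then, for every $x>0$,*

$$
\mathbb P(S^*\ge x)\le C_r\Big(\frac{L^{3/2}\rho}{x}\Big)^r+ed\exp\Big(-\frac{x^2}{C\sigma^2}\Big).
$$

The next two theorems are applications, to products at a fixed lag and to blocks of a quadratic form.

**Theorem 5.2.** *Let $0\le l<T$ and $|a_t|\le1$. Let $S^*$ be the maximum of $|\sum_{t\in I}a_t\mathbb E_0(X_{t-l}X_t^\top)|_\infty$ over intervals $I\subset(l,T]$. Then, for every $x>0$,*

$$
\mathbb P(S^*\ge x)\le
\frac{C_qT\big((l+1)^{q/4-1}+\Lambda_T^{q/2}\big)(\ell^{3/4}\Psi_{q,\alpha}\wedge\Theta_{q,\alpha})^q}{x^{q/2}}
+ep^2\exp\Big(-\frac{x^2}{CT\Phi_{4,0}^4}\Big).
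$$

**Theorem 5.3.** *For $1\le k\le n$ and $1\le\mu\le\nu$, let*

$$
Y_k^\mu=\sum_{s,t\in J_{k-1}\cup J_k}a_{s,t}^{k,\mu}\,\mathbb E_0(X_sX_t^\top),\qquad a_{s,t}^{k,\mu}\in[-1,1].
$$

*Let $S^*$ be the maximum of $|\sum_{k\in I}Y_k^\mu|_\infty$ over $\mu$ and over intervals $I\subset[1,n]$. Then, for every $x>0$,*

$$
\begin{aligned}
\mathbb P(S^*\ge x)\le{}&
\frac{C_q\,nb\log^q(e\nu)\,(b^{q/2-1}+b^{q/4}\Lambda_{nb}^{q/2})\,(\ell\Psi_{q,\alpha}\wedge\Theta_{q,\alpha})^q}{x^{q/2}}\\
&+e\nu p^2\exp\Big(-\frac{x^2}{Cnb^2\Phi_{4,0}^4}\Big).
\end{aligned}
$$

Take $\nu=1$, $b=B$ and $n=\lceil T/B\rceil$, and assign each pair $s\le t$ to the block that contains $t$. Since $nb\le2T$, we obtain the following.

**Corollary 5.4.** *Let $1\le B\le T$ and $Q_T=\sum_{1\le s\le t\le T}a_{s,t}X_sX_t^\top$, where $|a_{s,t}|\le1$ and $a_{s,t}=0$ for $t-s>B$. Then, for every $x>0$,*

$$
\mathbb P(|\mathbb E_0Q_T|_\infty\ge x)\le
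\frac{C_qT(B^{q/2-1}+B^{q/4}\Lambda_T^{q/2})(\ell\Psi_{q,\alpha}\wedge\Theta_{q,\alpha})^q}{x^{q/2}}
+ep^2\exp\Big(-\frac{x^2}{CTB\Phi_{4,0}^4}\Big).
$$

*Comparison with the original bounds.* By (2.2), for $\alpha\neq\gamma$ the numerators in Corollary 5.4 and in Theorem 5.2 with $l=B$ are at most $C_{q,\alpha}\Psi_{q,\alpha}^q$ times

$$
\ell^{5q/4}\big(TB^{q/2-1}+T^{q/4-\alpha q/2}B^{q/4}\mathbf 1\{\alpha<\gamma\}\big)
\quad\text{and}\quad
\ell^{q}\big(TB^{q/4-1}+T^{q/4-\alpha q/2}\mathbf 1\{\alpha<\gamma\}\big),
$$

respectively. This gives Theorems 6.1 and 6.4 of Zhang and Wu (2021). At $B=0$ their bounds have to be read with $B\vee1$ in place of $B$. Their condition that $a_{s,t}$ depend only on $t-s$ is not needed.

## 6. Concluding remarks

The quadratic structure is used only to estimate the effect of changing one innovation. After that, the four inequalities are instances of one inequality for sums. The consequences that Zhang and Wu (2021) draw from them, for thresholded estimates, coherences and inverse spectral densities, can be derived from the present bounds without change. Their bias estimates and their separate results for Gaussian processes are not reproved here.

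## Appendix: Proofs

### A.1. Two lemmas

Let $\mathcal G_i=\sigma(\varepsilon_i,\varepsilon_{i+1},\ldots)$ and $\mathcal R_iZ=\mathbb E(Z\mid\mathcal G_i)-\mathbb E(Z\mid\mathcal G_{i+1})$. Since $\mathcal R_iZ=\mathbb E(Z-Z^{(i)}\mid\mathcal G_i)$, we have

$$
\|\mathcal R_iZ\|_a\le\|Z-Z^{(i)}\|_a,\qquad a\ge1. \tag{A.1}
$$

If $Z$ is centered and $\mathcal F_t$-measurable, then $\mathcal R_iZ$ depends only on $\varepsilon_i,\ldots,\varepsilon_t$, and martingale convergence gives

$$
Z=\sum_{i\le t}\mathcal R_iZ\quad\text{a.s.} \tag{A.2}
$$

In both lemmas $r>2$ is arbitrary, the vectors lie in $\mathbb R^d$, and $L=1\vee\log d$. The first is the standard martingale moment bound in a smooth space; see Pinelis (1994) and Rio (2009). We include its proof.

**Lemma A.1.** *Let $Z_i$, for $i$ in a finite interval, be functions of the innovations with finite $r$th moments. Then, with the maximum taken over subintervals,*

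$$
\Big\|\max_I\Big|\sum_{i\in I}\mathcal R_iZ_i\Big|_\infty\Big\|_r^2\le C_rL\sum_i\|Z_i-Z_i^{(i)}\|_r^2 .
$$

**Proof.** Let $s=r+L$. The $\ell^s$ norm satisfies $|z|_\infty\le|z|_s\le e|z|_\infty$. Since $r<s$, the second derivative of $|z|_s^r$ in a direction $h$ is at most

$$
rs|z|_s^{r-s}\sum_c|z_c|^{s-2}h_c^2\le rs|z|_s^{r-2}|h|_s^2.
$$

Suppose that $\mathbb E(D\mid S)=0$, and let $f(t)=\epsilon+\mathbb E|S+tD|_s^r$ with $\epsilon>0$. Then $f'(0)=0$, and Hölder's inequality gives

$$
(f^{2/r})''\le(2/r)f^{2/r-1}f''\le2s(\mathbb E|D|_s^r)^{2/r}.
$$

Integrating twice and letting $\epsilon\to0$, we get

$$
(\mathbb E|S+D|_s^r)^{2/r}\le(\mathbb E|S|_s^r)^{2/r}+s(\mathbb E|D|_s^r)^{2/r}.
$$

In decreasing order of $i$, the $\mathcal R_iZ_i$ are martingale differences. Iterate the last bound, and apply (A.1) and Doob's inequality. A sum over an interval is a difference of two partial sums. ∎

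For the second lemma, let $A$ be any event of probability $\eta>0$, and let $\kappa$ be any random index in $\{1,\ldots,d\}$. Write

$$
\mathbb E_A=\mathbb E(\,\cdot\mid A),\qquad A_c=A\cap\{\kappa=c\},\qquad v_c=\log\big(e/\mathbb P(A_c)\big),
$$

ignoring those $c$ for which $A_c$ is null. By Jensen's inequality,

$$
\mathbb E_Av_\kappa\le\log\mathbb E_Ae^{v_\kappa}\le\log(ed/\eta). \tag{A.3}
$$

**Lemma A.2.** *Let $\xi_1,\ldots,\xi_n$ be independent and centered, with $\sum_k\mathbb E\xi_{kc}^2\le\sigma_c^2$ and $\sum_k\|\xi_k\|_r^r\le\rho^r$. Put $Z_c=\max_k|\xi_{1c}+\cdots+\xi_{kc}|$. Then*

$$
\mathbb E_AZ_\kappa\le6\,\mathbb E_A(\sigma_\kappa\sqrt{v_\kappa})+C_rL\rho\,\eta^{-1/r}.
$$

**Proof.** We may assume $\rho>0$. Put

$$
y=\rho\eta^{-1/r},\qquad v=\log(e/\eta),\qquad \bar\xi_k=\xi_k\mathbf 1\{|\xi_k|_\infty\le y\}.
$$

Define $\bar Z_c$ like $Z_c$, with $\mathbb E_0\bar\xi_k$ in place of $\xi_k$. Then

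$$
\mathbb E_A(Z_\kappa-\bar Z_\kappa)\le\frac2\eta\sum_k\mathbb E|\xi_k-\bar\xi_k|_\infty\le\frac{2\rho^r}{\eta y^{r-1}}=2y .
$$

Let $0<\lambda\le v/((r+1)y)$. For a real random variable with $|\zeta|\le\lambda y$, separating the cases $\zeta\le1$ and $\zeta>1$ shows that

$$
\log\mathbb Ee^{\mathbb E_0\zeta}\le\mathbb E(e^\zeta-1-\zeta)\le\mathbb E\zeta^2+e^{\lambda y}\mathbb E|\zeta|^r .
$$

Also $\lambda^r\rho^re^{\lambda y}=\eta(\lambda y)^re^{\lambda y}\le\eta e^{(r+1)\lambda y}\le e$. Independence therefore gives

$$
\log\mathbb E\exp\Big(\pm\lambda\sum_k\mathbb E_0\bar\xi_{kc}\Big)\le\lambda^2\sigma_c^2+e.
$$

Doob's $L^2$ inequality, applied to the two exponential submartingales with parameter $\pm\lambda/2$, yields $\mathbb Ee^{\lambda\bar Z_c}\le8\exp(\lambda^2\sigma_c^2+e)$. By Jensen's inequality and $v_c\ge1$,

$$
\lambda\,\mathbb E(\bar Z_c\mid A_c)\le\log\frac{\mathbb Ee^{\lambda\bar Z_c}}{\mathbb P(A_c)}\le\lambda^2\sigma_c^2+5v_c .
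$$

Choose $1/\lambda=\sigma_c/\sqrt{v_c}+(r+1)y/v$. Then

$$
\mathbb E(\bar Z_c\mid A_c)\le6\sigma_c\sqrt{v_c}+5(r+1)y\,v_c/v.
$$

Average over $c$ with weights $\mathbb P(A_c)/\eta$. By (A.3), $\mathbb E_Av_\kappa\le v+\log d\le2Lv$, and the lemma follows. ∎

### A.2. Proof of Theorem 5.1

Let $A=\{S^*\ge x\}$, and suppose that $\eta=\mathbb P(A)>0$. Let $\kappa$ be the first coordinate at which the maximum $S^*$ is attained. Put

$$
D_{kj}=\sum_{i\in J_{k-j}}\mathcal R_iY_k,\qquad
S_{jc}=\max_I\Big|\sum_{k\in I}(D_{kj})_c\Big|.
$$

By (A.2), $Y_k=\sum_{j\ge0}D_{kj}$. Hence

$$
x\le\mathbb E_AS^*\le\sum_{j\ge0}\mathbb E_AS_{j\kappa}. \tag{A.4}
$$

Fix $j$, and let $g=(j+1)\wedge n$. Cut $[1,n]$ into at most $2n/g$ consecutive intervals $I_h$ of length $g$, the last possibly shorter. Put

$$
\xi_h=\sum_{k\in I_h}D_{kj},\qquad \xi_h^*=\max_{I\subset I_h}\Big|\sum_{k\in I}D_{kj}\Big|_\infty ,
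$$

where $I$ again runs over intervals. Each $\xi_h$ is a sum of at most $gb$ projections with distinct indices $i$. Orthogonality with (A.1), and Lemma A.1, give

$$
\sum_h\mathbb E\xi_{hc}^2\le nb\,\tau_{jc}^2,\qquad
\Big(\sum_h\|\xi_h^*\|_r^r\Big)^{1/r}\le\rho_j:=C_rL^{1/2}n^{1/r}b^{1/2}g^\gamma\beta_j .
$$

The vector $D_{kj}$ depends only on the innovations indexed by $J_{k-j}\cup\cdots\cup J_k$. Thus the $\xi_h$ with odd $h$ are independent, and so are those with even $h$. (If $g=n$, there is only one.)

A partial sum of $(D_{kj})_k$ consists of a partial sum from each of these two families and a piece bounded by $\max_h\xi_h^*$. Lemma A.2 applies to the two families, and Hölder's inequality gives $\mathbb E_A\max_h\xi_h^*\le\rho_j\eta^{-1/r}$. Doubling to pass from partial sums to intervals, we obtain

$$
\mathbb E_AS_{j\kappa}\le24\sqrt{nb}\;\mathbb E_A(\tau_{j\kappa}\sqrt{v_\kappa})+C_rL\rho_j\eta^{-1/r}.
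$$

Now sum over $j$. Since $\sqrt{nb}\sum_j\tau_{j\kappa}\le\sigma$, (A.3) and (A.4) give

$$
x\le24\,\sigma\sqrt{\log(ed/\eta)}+C_rL^{3/2}\rho\,\eta^{-1/r}.
$$

One of the two terms is at least $x/2$. Solving for $\eta$ in either case proves the theorem. ∎

### A.3. Proofs of Theorems 5.2 and 5.3

We treat products $U_sV_t^\top$ in two cases at once: either $U=V=X$, or $U$ and $V$ are two coordinates of $X$. Let $\omega_h^U$ be $\omega_{h,q}$ in the first case and the relevant $\delta_{h,q,c}$ in the second. Let $N_U=[\omega^U]_\alpha$, and use the same notation for $V$. By (A.1) and (A.2), $\|U_t\|_q\le N_U$, $\|V_t\|_q\le N_V$ and $\|X_{tc}\|_4\le\Phi_{4,0}$.

Put $N=N_UN_V$. In the first case $N^r=\Psi_{q,\alpha}^q$. In the second, the sum of $N^r$ over the $p^2$ pairs of coordinates is $\Theta_{q,\alpha}^q$. So the first case yields the bounds with $\Psi_{q,\alpha}$, and the second, after a union bound, yields those with $\Theta_{q,\alpha}$.

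Let $w_h=N_V\omega_h^U+N_U\omega_h^V$. Then $\sum_hw_h\le[w]_\alpha\le2N$. Since $(h\wedge n)^\gamma\le\sum_{k=1}^{h\wedge n}k^{\gamma-1}$, we have for every $n$

$$
\sum_{h\ge0}(h\wedge n)^\gamma w_h\le\sum_{k=1}^nk^{\gamma-1}\sum_{h\ge k}w_h\le2N\Lambda_n. \tag{A.5}
$$

For the second moment of an entry $(c,c')$, the corresponding sequence is $\tilde w_h=\Phi_{4,0}(\delta_{h,4,c}+\delta_{h,4,c'})$. Its sum is at most $2\Phi_{4,0}^2$.

Both proofs use the identity

$$
U_sV_t^\top-(U_sV_t^\top)^{(i)}=(U_s-U_s^{(i)})V_t^\top+U_s^{(i)}(V_t-V_t^{(i)})^\top. \tag{A.6}
$$

**Proof of Theorem 5.2.** Take $b=1$, $n=T$ and $Y_t=a_t\mathbb E_0(U_{t-l}V_t^\top)$, with $Y_t=0$ for $t\le l$. By (A.6), (2.1) and Hölder's inequality, Theorem 5.1 applies with

$$
\beta_j=w_j+w_{j-l},\qquad \tau_{j,(c,c')}=\tilde w_j+\tilde w_{j-l}.
$$

For $j\in\{h,h+l\}$ we have $((j+1)\wedge T)^\gamma\le(l+1)^\gamma+(h\wedge T)^\gamma$. Hence, by (A.5),

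$$
\rho\le4NT^{1/r}\big((l+1)^\gamma+\Lambda_T\big),\qquad \sigma\le4\sqrt T\,\Phi_{4,0}^2 .
$$

It remains to note that $\gamma r=q/4-1$, that $L\le2\ell$ in the first case, and that $L=1$ in the second. ∎

**Proof of Theorem 5.3.** Form $Y_k^\mu$ with $U_sV_t^\top$ in place of $X_sX_t^\top$, and regard $Y_k=(Y_k^\mu)_{\mu\le\nu}$ as one vector. In the first case $d=\nu p^2$ and $L\le2\ell\log(e\nu)$. In the second, $d=\nu$ and $L\le\log(e\nu)$. Sums over $s$ or $t$ below run over $J_{k-1}\cup J_k$.

Let $|a_t^\mu|\le1$. Expand $V_t=\sum_{h\ge0}\mathcal R_{t-h}V_t$, and for each $h$ apply Lemma A.1 with exponent $q$ to the vectors $(a_t^\mu V_t)_\mu$. This gives

$$
\Big\|\Big(\sum_ta_t^\mu V_t\Big)_\mu\Big\|_q\le C_q\sqrt{bL}\sum_h\omega_h^V\le C_q\sqrt{bL}\,N_V. \tag{A.7}
$$

The same bound, with $N_U$, holds for the process $U^{(i)}$, which has the law of $U$.

Multiply (A.6) by $a_{s,t}^{k,\mu}$. Sum its first term over $t$ and its second over $s$, and only then apply Hölder's inequality and (A.7). For $i\in J_{k-j}$ we get

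$$
\|Y_k-Y_k^{(i)}\|_r\le C_q\sqrt{bL}\sum_tw_{t-i}\le\beta_j:=C_q\sqrt{bL}\sum_{(j-2)b<h<(j+1)b}w_h .
$$

The same computation for a single entry, with exponent $4$ in place of $q$, allows

$$
\tau_{j,(\mu,c,c')}=C\sqrt b\sum_{(j-2)b<h<(j+1)b}\tilde w_h .
$$

Each $h\ge0$ occurs for at most three values of $j$, and these satisfy $(j+1)\wedge n\le3+(h\wedge nb)/b$. Therefore, by (A.5),

$$
\rho\le C_qL^{1/2}Nn^{1/r}b\,(1+b^{-\gamma}\Lambda_{nb}),\qquad \sigma\le C\sqrt n\,b\,\Phi_{4,0}^2 .
$$

Thus $(L^{3/2}\rho)^r\le C_qL^qN^r\,nb\,(b^{q/2-1}+b^{q/4}\Lambda_{nb}^{q/2})$, and Theorem 5.1 completes the proof. ∎

### A.4. Proofs of Theorems 3.1 and 4.1

Every window lies in one of the segments $(hM,hM+2M]$ with integer $0\le h\le T/M-1$. There are at most $T/M$ segments.

**Proof of Theorem 3.1.** The matrix $M\mathbb E_0\hat\Gamma_l(W)$ is a sum of $\mathbb E_0(X_{t-l}X_t^\top)$ over an interval of $t$. Apply Theorem 5.2 to each segment and each lag $0\le l<m$, with $2M$ in place of $T$ and $Mx$ in place of $x$. Add these bounds, of which there are at most $Tm/M$, and use $\Lambda_{2M}\le3\Lambda_M$. ∎

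**Proof of Theorem 4.1.** Write

$$
Q_W(\theta)=2\pi M\,\mathbb E_0\hat F(W,\theta)=\sum_{s,t\in W}K\Big(\frac{t-s}m\Big)e^{-\iota(t-s)\theta}\,\mathbb E_0(X_sX_t^\top).
$$

Bernstein's inequality states that $\max|P'|\le m\max|P|$ for every trigonometric polynomial $P$ of degree at most $m$ (Zygmund (2002), Chapter X). Every frequency is within $\pi/(8m)$ of a grid of $8m$ equally spaced frequencies. Hence $\max_\theta|Q_W(\theta)|_\infty$ is at most twice the maximum over that grid.

Fix a segment and shift it to $(0,2M]$. Apply Theorem 5.3 with $b=m$ and $n=\lceil2M/m\rceil$, so that $nb\le3M$. Let $\mu=(\theta,f,H)$ run over grid frequencies $\theta$, functions $f\in\{\cos,\sin\}$ and nonempty intervals $H\subset[1,2m]$. Then $\nu\le48m^3$. Take

$$
a_{s,t}^{k,\mu}=K\Big(\frac{t-s}m\Big)f\big((t-s)\theta\big)\,\mathbf 1\{s\vee t\in J_k\}\,\mathbf 1\{s,t\in H+(k-2)m\}.
$$

Let $W$ be a window in the segment, and let $\theta$ be a grid frequency. If $s\vee t\in J_k$ and $|t-s|\le m$, then $s,t\in J_{k-1}\cup J_k$. So the real and imaginary parts of $Q_W(\theta)$ are, up to sign,

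$$
\sum_kY_k^{(\theta,f,H_k)},\qquad\text{where } H_k+(k-2)m=W\cap(J_{k-1}\cup J_k),
$$

and terms with empty $H_k$ are omitted.

The indices $k$ with $H_k=[1,2m]$ form an interval, so together they contribute at most $S^*$. For every other term, $J_{k-1}\cup J_k$ contains an endpoint of $W$. There are at most four such terms, and each is bounded by $S^*$. The real and imaginary parts are therefore each at most $5S^*$ on the grid. It follows that

$$
|Q_W(\theta)|_\infty\le20S^*
$$

for all frequencies $\theta$ and all windows $W$ in the segment.

Use Theorem 5.3 at level $\pi Mx/10$, and sum over the segments. This gives the asserted polynomial term, plus

$$
\frac{CTm^3p^2}{M}\exp\Big(-\frac{Mx^2}{Cm\Phi_{4,0}^4}\Big).
$$

Since we are bounding a probability, this last term may be capped at $1$, and hence replaced by its cube root. As $Tp^2/M\ge1$, the cube root is at most the asserted exponential term. ∎

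## References

JIRAK, M. and WU, W. B. (2026). Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence. Preprint, arXiv:2612.09246.

LIU, M., YANG, J. and ZHOU, Z. (2025). Wasserstein and convex Gaussian approximations for non-stationary time series of diverging dimensionality. Preprint, arXiv:2506.08723.

LIU, W., XIAO, H. and WU, W. B. (2013). Probability and moment inequalities under dependence. *Statist. Sinica* **23** 1257–1272.

MOLLENHAUER, M. and FIEDLER, C. (2025). Fuk–Nagaev inequality in smooth Banach spaces: Optimum bounds for distributions of heavy-tailed martingales. Preprint, arXiv:2512.10012.

NAGAEV, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* **7** 745–789.

PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

RIO, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** 146–163.

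RIO, E. (2017). About the constants in the Fuk–Nagaev inequalities. *Electron. Commun. Probab.* **22** no. 28.

WANG, L., SHEN, L. and ZHOU, Z. (2026). Sparse spectral precision matrix estimation for high-dimensional time series. Preprint, arXiv:2611.41520.

WU, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.

XIAO, H. and WU, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* **40** 466–493.

ZHANG, D. and WU, W. B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.* **45** 1895–1919. Earlier version (2015), arXiv:1508.07036.

ZHANG, D. and WU, W. B. (2021). Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes. *Ann. Statist.* **49** 233–254.

ZYGMUND, A. (2002). *Trigonometric Series*, 3rd ed. Cambridge Univ. Press, Cambridge.
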